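\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Critical Boundary Input Delay of $2\times2$ Linear Markov-Jumping Hyperbolic PDEs}
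\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper establishes limits of delay compensation for $2\times2$ linear hyperbolic partial differential equations (PDEs). The spatially constant coefficients follow an irreducible, time-homogeneous, finite Markov chain, and the input acts with delay $D$ at a non-reflecting boundary. The limits hold for all causal controllers, including nonlinear ones that observe the state and the mode. First, suppose that two modes differ and that the open-loop mean-square growth exponent is finite and nonzero. We prove that the best achievable exponent converges to the open-loop one as $D\to\infty$, whatever the size of the jumps. If the open-loop exponent is positive, there is therefore a finite critical delay beyond which mean-square stabilization is impossible. Second, consider jumps of small size $\eps$ around a nominal plant with growth rate $\omega_0>0$ and nonzero reflection at the uncontrolled end. If the growth rates of the modes differ at first order, the critical delay is $\omega_0^{-1}\log(1/\eps)+O(1)$, and the nominal backstepping controller attains it up to the bounded term.
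\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{ackstepping} stabilizes a $2\times2$ linear hyperbolic system from one boundary in finite time~\cite{VKC,CVKB}. A known input delay can be treated as one more transport equation~\cite{KS,ZQ}. For a deterministic plant, the length of the delay is thus no obstacle to stabilization.

Coefficients that change abruptly are often modeled by a Markov chain. Auriol, Pereira and Kulcsar~\cite{APK} proved mean-square stability under a nominal backstepping law when the random parameters stay close to the nominal ones on average; see also~\cite{ZAY}. Zhang, Cao, Yu and Liu~\cite{source} added a boundary input delay. They proved that the nominal delay-compensating controller is stabilizing under a small-mismatch condition, which they describe as conservative. Related conditions occur in predictor designs for switched ordinary differential equations~\cite{KB}. These results are sufficient conditions for particular controllers. They leave open whether a better controller, for instance one that measures the mode and knows the transition rates, could tolerate every delay.

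Obstructions are known in finite dimensions, starting with the uncertainty threshold principle~\cite{AKG}. Gershon, Fridman and Shaked~\cite{GFS} observed that multiplicative noise limits the delay that their predictor can handle. Riccati criteria for a given delay were obtained for multiplicative noise in~\cite{ZLXF,XZ} and for discrete-time Markov jump systems in~\cite{HLZ}. For discrete-time plants controlled over random channels, the criteria in~\cite{LLS} show that stabilization becomes exponentially harder as the delay grows. To our knowledge, no limit valid for all controllers has been proved for Markov-jumping hyperbolic PDEs with input delay. Here the noise is correlated in time, and it acts on the principal part and the boundary condition of the equation.

\textbf{Contributions}. We obtain two results for the plant of~\cite{source} with an irreducible, time-homogeneous chain. Theorem~\ref{thm:main} needs no mismatch condition. If two modes differ and the open-loop mean-square exponent is finite and nonzero, then the improvement of that exponent available to any causal controller is exponentially small in $D$. In particular, if the open-loop second moment grows exponentially, any nonzero jump in any of the five coefficients makes the critical delay finite. Theorem~\ref{thm:sharp} treats small jumps that split the growth rate $\omega_0>0$ of a nominal plant at first order. It shows that the largest tolerable mismatch has exact order $\e^{-\omega_0D}$, and it gives the optimal exponent up to $O(1/D)$ when $D$ is of order $\log(1/\eps)$. In this regime a small-mismatch condition is unavoidable, and no causal controller tolerates more than a constant multiple of the mismatch tolerated by the controller of~\cite{source}.

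Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:component} isolates a part of the state that no controller can influence. Sections~\ref{sec:arbitrary} and~\ref{sec:small} prove the two theorems. Section~\ref{sec:example} applies them to an example, and Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Problem statement}\label{sec:problem}
For $x\in[0,1]$ and $t\ge0$, the plant is
\begin{align}
 \partial_tu+\lambda_{\theta(t)}\partial_xu&=\sigma^+_{\theta(t)}v,\label{eq:plant1}\\
 \partial_tv-\mu_{\theta(t)}\partial_xv&=\sigma^-_{\theta(t)}u,\\
 u(0,t)&=\phi_{\theta(t)}v(0,t),\\
 v(1,t)&=y(t):=U(t-D).\label{eq:plant4}
\end{align}
The modes $\delta_j=(\lambda_j,\mu_j,\sigma_j^+,\sigma_j^-,\phi_j)$, $1\le j\le r$, are real and have $\lambda_j,\mu_j>0$. The Markov chain $\theta$ is right-continuous and irreducible, with constant transition rates $\tau_{ij}$. We put $\tau_{ii}=-\sum_{j\ne i}\tau_{ij}$ and write $\E_i$ for expectation given $\theta(0)=i$. Unless stated otherwise, $U=0$ on $[-D,0)$.

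The state $w=(u,v)$ lies in $H=L^2(0,1)^2$, which is complexified in spectral arguments. Solutions are defined along characteristics, and $w(0)=w^0$. For $y=0$, let $\Phi(t,t')$ be the random evolution operator, and let $S_j(t)$, with generator $A_j$, be the semigroup of mode $j$.

A \emph{causal controller} is any measurable rule that determines $U|_{[0,t]}\in L^2(0,t)$ from $w^0$, $\theta|_{[0,t]}$ and a random seed independent of $\theta$. This includes every well-posed feedback of the past states and modes. Define
\begin{align}
 \omega_2&=\lim_{t\to\infty}\frac1{2t}\log\max_i\sup_{\norm{w^0}=1}\E_i\norm{\Phi(t,0)w^0}^2,\\
 \gamma(D)&=\sup_{w^0,i}\ \inf_{U}\ \limsup_{t\to\infty}\frac1{2t}\log\E_i\norm{w(t)}^2,
\end{align}
where the infimum is over causal controllers. The first limit exists in $[-\infty,\infty)$ by submultiplicativity. The choice $U=0$ gives $\gamma(D)\le\omega_2$, and $\gamma$ is nondecreasing because a controller can add delay. Mean-square exponential stabilizability implies $\gamma(D)<0$. If $\gamma(D)>0$, there is an initial condition from which no controller even keeps the second moment bounded. The \emph{critical delay} is
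\[
 D^\star=\sup\{D\ge0:\gamma(D)<0\},\qquad \sup\emptyset:=0 .
\]

Let $\ip{\zeta}{w}=\int_0^1\zeta^\top w\,\dd x$, and let $\dagger$ denote transposition for this pairing. Put
\begin{align*}
 \cL_j\zeta&=(\lambda_j\zeta_1'+\sigma_j^-\zeta_2,\ -\mu_j\zeta_2'+\sigma_j^+\zeta_1),\\
 b_j(\zeta)&=\lambda_j\phi_j\zeta_1(0)-\mu_j\zeta_2(0).
\end{align*}
Then $A_j^\dagger$ is $\cL_j$ on $\{\zeta\in H^1:\zeta_1(1)=0,\ b_j(\zeta)=0\}$. For $\zeta\in C^1_tH\cap C_tH^1$ with $\zeta_1(1,t)=0$, integration by parts gives
\begin{align}
 \tfrac{\dd}{\dd t}\ip{\zeta}{w}={}&\ip{\partial_t\zeta+\cL_\theta\zeta}{w}+b_\theta(\zeta)v(0,t)\nonumber\\
 &+\mu_\theta\zeta_2(1,t)y(t).\label{eq:green}
\end{align}
The index $0$ refers to a nominal vector $\delta_0$, and $\Delta=\max_j|\delta_j-\delta_0|_1$ is the mismatch. All parameter vectors range over a compact set on which the speeds are at least $\underline\lambda,\underline\mu>0$. Fix $T_0>1/\underline\lambda+1/\underline\mu$. The constant $C$ may change from line to line.

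\begin{proposition}\label{prop:est}
For each $T>0$ there is $C$ such that the following hold for every switching path.
\begin{enumerate}
\item[(a)] Both $\sup_{t\le T}\norm{w(t)}$ and $\sup_x\norm{w(x,\cdot)}_{L^2(0,T)}$ are at most $C(\norm{w^0}+\norm{y}_{L^2(0,T)})$. Sources in the equations or in the left boundary condition add their $L^2$ norms to this bound.
\item[(b)] If $T\ge T_0$, then $\norm{\Phi(T,0)}_{L^2\to L^\infty}\le C$.
\item[(c)] For $\zeta\in\dom A_0^\dagger$,
\[
 |\ip{\zeta}{(\Phi(T,0)-S_0(T))w^0}|\le C\Delta\norm{\zeta}_{H^1}\norm{w^0}.
\]
\item[(d)] If $T\ge T_0$, then $\norm{\Phi(T,0)-S_0(T)}\le C\Delta^{1/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By density, we may compute with piecewise $C^1$ data.

(a) Differentiate $\int_0^1(u^2+av^2)\,\dd x$, where $a\mu_j\ge2\lambda_j\phi_j^2+1$ for all $j$. Gronwall's inequality bounds $\norm{w(t)}$ and $\norm{v(0,\cdot)}_{L^2}$. Differentiating $\int_0^xu^2$ and $\int_x^1v^2$ then bounds the traces at $x$.

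(b) Let $y=0$ and $\norm{w^0}=1$. For $t>1/\underline\mu$, the backward $v$-characteristic $X(\cdot)$ through $(x,t)$ reaches $x=1$ at a time $t_0>0$, and
\begin{equation}\label{eq:vchar}
 v(x,t)=\int_{t_0}^t\sigma_\theta^-u(X(\tau),\tau)\,\dd\tau .
\end{equation}
The derivative of $\int_0^{X(\tau)}u^2$ is $-(\lambda_\theta+\mu_\theta)u(X(\tau),\tau)^2$ plus terms whose time integrals are bounded by (a). Thus $u$ is bounded in $L^2$ along $X$, and $|v(x,t)|\le C$. The backward $u$-characteristic through $(x,T)$ reaches $x=0$ at a time $t_1>1/\underline\mu$. Integrating along it,
\begin{equation}\label{eq:uchar}
 u(x,T)=\phi_{\theta(t_1)}v(0,t_1)+\int_{t_1}^T\sigma_\theta^+v\,\dd\tau ,
\end{equation}
so $|u(x,T)|\le C$.

(c) Apply \eqref{eq:green} to $S_0^\dagger(T-t)\zeta$, whose $H^1$ norm is at most $C\norm{\zeta}_{H^1}$, and use (a).

(d) We may assume $0<\Delta\le1$. Keep the notation of (b) and let $F(x,t)=\int_0^xu(\xi,t)\,\dd\xi$. By (a), $F$ is $\frac12$-H\"older in $(x,t)$. Differentiation along $X$ gives
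\begin{multline*}
 \int_{t_0}^t(\lambda_\theta+\mu_\theta)u(X(\tau),\tau)\,\dd\tau=F(1,t_0)-F(x,t)\\
 +\int_{t_0}^t\Big(\lambda_\theta\phi_\theta v(0,\tau)+\sigma_\theta^+\int_0^{X(\tau)}v\,\dd\xi\Big)\dd\tau .
\end{multline*}
The right side is $\frac12$-H\"older, since $t_0$ and $X$ are Lipschitz in $(x,t)$. By \eqref{eq:vchar}, $v(x,t)$ equals $\sigma_0^-/(\lambda_0+\mu_0)$ times the left side, up to $O(\Delta)$. Using also \eqref{eq:uchar},
\[
 |w(x,T)-w(x',T)|\le C(\Delta+|x-x'|^{1/2}).
\]
The same bound holds for the nominal solution. Apply (c), in each component, to a nonnegative bump of unit mass supported in $(0,1)$ within distance $l$ of $x$. This bounds the difference of the two solutions at $x$ by $C(\Delta+l^{1/2}+\Delta l^{-3/2})$. Take $l=\Delta^{1/2}$.
\end{proof}

By (b), $\Phi(T,0)$ is Hilbert--Schmidt for $T\ge T_0$, with a norm bound independent of the path. It depends strongly continuously on the jump times, so it is Bochner integrable in that norm. Hence its conditional expectations are compact. So are expectations of the maps $P\mapsto\Phi^*P\Phi$ on bounded operators and $X\mapsto\Phi X\Phi^*$ on trace-class operators, since each is a norm limit of finite-rank maps.

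We use the following facts about a semigroup that is compact at some positive time~\cite[Secs.~IV.3, V.3]{EN}. The spectrum of its generator consists of eigenvalues of finite algebraic multiplicity, with finitely many in each right half-plane. On each spectral subspace, the growth bound equals the spectral bound.

Define the entire functions $\Ch\kappa=\cosh\sqrt\kappa$ and $\Sh\kappa=\sinh\sqrt\kappa/\sqrt\kappa$. For a fixed parameter vector, put
\begin{gather}
 h=\tfrac12\big(\tfrac1\lambda+\tfrac1\mu\big),\quad m_1=\tfrac{\sigma^+\sigma^-}{\lambda\mu},\quad m_2=\tfrac{\sigma^-\phi}{\mu},\nonumber\\
 \kappa=h^2s^2-m_1,\qquad B=hs-m_2,\nonumber\\
 \chi(s)=\Ch\kappa+B\Sh\kappa .\label{eq:chi}
\end{gather}

\begin{proposition}\label{prop:spec}
The eigenvalues of the corresponding generator are the zeros of $\chi$. Those with positive real part are real, are simple zeros of $\chi$, and are algebraically simple.
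\end{proposition}
\begin{proof}
Solving the eigenvalue equation from $(u,v)(0)=(\phi,1)$ gives $v(1)=\e^{(1/\mu-1/\lambda)s/2}\chi(s)$. Thus eigenspaces are one-dimensional, and the resolvent is a compact-operator-valued entire function divided by $\chi$.

Let $z=hs$, and let $Y''=(z^2-m_1)Y$ with $Y(1)=0$ and $Y'(1)=-1$. Then $\chi=-Y'(0)+(z-m_2)Y(0)$. At a zero of $\chi$, multiplication by $\bar Y$ gives
\[
 (z^2-m_1)\norm{Y}^2+(z-m_2)|Y(0)|^2+\norm{Y'}^2=0 .
\]
If $\re z>0$, the imaginary part forces $z$ to be real. The Wronskian of $Y$ and $\partial_zY$ then gives $Y(0)\partial_z\chi=2z\norm{Y}^2+Y(0)^2>0$. So the zero, and the pole of the resolvent, are simple.
\end{proof}

We finally recall the nominal controller, for which we assume $\phi_0\ne0$ as in~\cite{source}. By~\cite{VKC,CVKB} there is a $C^1$ kernel $K=(K_1,K_2)$ on $0\le\xi\le x\le1$ with
\begin{equation}\label{eq:kernel}
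\begin{gathered}
 \mu_0\partial_xK=\cL_0K,\qquad b_0(K(x,\cdot))=0,\\
 (\lambda_0+\mu_0)K_1(x,x)=-\sigma_0^-,
\end{gathered}
\end{equation}
where $\cL_0$ acts in $\xi$. Let $k=K(1,\cdot)$. Let $\hat w(t+D)$ be the state that the nominal plant would reach from $w(t)$ under the input $y|_{[t,t+D)}$, which has already been sent. The controller of~\cite{source}, in predictor form, is
\begin{equation}\label{eq:nominal}
 U(t)=\ip{k}{\hat w(t+D)} .
\end{equation}
On successive intervals of length $D$, this is a linear Volterra equation for $U$ with a locally square-integrable kernel. The closed loop is therefore well posed on every path.

\section{A control-independent component of the state}\label{sec:component}
Fix $L$ and $T$ with $T_0\le L\le T$ and $T+L\le D$. Define
\begin{align*}
 \Phi^\circ(t+L,t)={}&\Phi(t+L,t)\\
 &-\E[\Phi(t+L,t)\mid\theta(t),\theta(t+L)],\\
 Z_l={}&\Phi((l+1)T,lT+L)\,\Phi^\circ(lT+L,lT),\\
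 \varrho={}&\lim_{n\to\infty}\Big(\max_i\sup_{\norm{w}=1}\E_i\norm{Z_{n-1}\cdots Z_0w}^2\Big)^{\frac1{2n}} .
\end{align*}
The last limit exists, and is an infimum, by the Markov property and submultiplicativity. The next proof uses the top-order projection of the Hoeffding decomposition~\cite{Hoeffding,ES}.

\begin{lemma}\label{lem:proj}
For every causal controller and all $w^0$, $i$ and $n\ge1$,
\begin{equation}\label{eq:proj}
 \E_i\norm{w(nT)}^2\ge\E_i\norm{Z_{n-1}\cdots Z_0w^0}^2 .
\end{equation}
Consequently, $\gamma(D)\ge T^{-1}\log\varrho$.
\end{lemma}
\begin{proof}
We may assume that the left side is finite. Let $\vartheta_l$ be the path of $\theta$ on the window $(lT,lT+L)$, for $0\le l<n$. Condition on the seed and on the path outside the windows. The $\vartheta_l$ are then independent, and the law of each depends only on the modes at the ends of its window. Let $E_l$ integrate out $\vartheta_l$. These are commuting orthogonal projections on square-integrable $H$-valued variables, so $\Pi=\prod_l(I-E_l)$ is a contraction.

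Take conditionally independent copies $\vartheta_l'$. For a function $F$ of the path, let $F^J$ be its value when $\vartheta_l$ is replaced by $\vartheta_l'$ for $l\in J$. Then $\Pi F$ is the average, over the copies, of
\begin{equation}\label{eq:alt}
 \sum_{J\subseteq\{0,\dots,n-1\}}(-1)^{|J|}F^J .
\end{equation}

Since $y=0$ on $[0,L)$, linearity gives
\[
 w(nT)=\Phi(nT,0)w^0+\sum_{l=0}^{n-1}R_l ,
\]
where $R_l$ is the response at time $nT$ to the restriction of $y$ to $[lT+L,(l+1)T+L)$. On this interval $t-D<lT$, so this part of the input was chosen before window $l$ opened. It enters the plant after that window has closed. Hence $R_l$ does not depend on $\vartheta_l$, and \eqref{eq:alt} vanishes identically for $F=R_l$. Therefore
\[
 \Pi w(nT)=\Pi\Phi(nT,0)w^0=Z_{n-1}\cdots Z_0w^0 ,
\]
which proves \eqref{eq:proj}.

If $\varrho>0$, the maps $w\mapsto n\varrho^{-n}Z_{n-1}\cdots Z_0w$ into $\bigoplus_iL^2(\mathbb P_i;H)$ have norms at least $n$. By the uniform boundedness principle, they are unbounded at some $w^0$. For this $w^0$ and some $i$, \eqref{eq:proj} gives the last claim.
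\end{proof}

\section{Moment analysis for arbitrary mismatch}\label{sec:arbitrary}
For long windows, $\Phi^\circ$ is close to $\Phi$ in mean square, in relative terms, provided that first moments grow more slowly than second moments. We show that this gap is present whenever two modes differ and $\omega_2$ is finite and nonzero.

As for finite-dimensional jump systems~\cite{CFT}, define the first-moment semigroup on $H^r$ by
\[
 (M(t)m)_j=\sum_i\E_i\big[\Phi(t,0)m_i\,\mathbf 1_{\{\theta(t)=j\}}\big].
\]
Conditioning on the last jump gives the variation-of-constants formula for the generator
\begin{equation}\label{eq:gen}
 (\mathcal Am)_j=A_jm_j+\sum_i\tau_{ij}m_i .
\end{equation}
The resolvent of $\mathcal A$ is compact, and so is $M(T_0)$. Let $\omega_1$ be the growth bound of $M$. Jensen's inequality gives $\omega_1\le\omega_2$.

A \emph{word} is a product $W=S_{j_n}(t_n)\cdots S_{j_1}(t_1)$ with all $t_l\ge0$. Its length is $|W|=t_1+\dots+t_n$.

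\begin{lemma}\label{lem:rigid}
Suppose that $\psi,w\in H$ and $s\in\mathbb C\setminus\{0\}$ satisfy
\begin{equation}\label{eq:word}
 \ip{\psi}{Ww}=\e^{s|W|}\quad\text{for every word }W.
\end{equation}
Then $\delta_1=\dots=\delta_r$.
\end{lemma}
\begin{proof}
It suffices to show $\delta_1=\delta_2$. Put $\rho_j=\lambda_j\phi_j$. Let $\lambda(p)=(1-p)\lambda_1+p\lambda_2$, and define $\mu(p)$, $\sigma^\pm(p)$ and $\rho(p)$ likewise.

\emph{Step 1: for each $p\in(0,1)$, $s$ is an eigenvalue of the plant with these coefficients and $\phi=\rho/\lambda$.}
Let $\bp=(1-p,p)^\top$ and $G=\bp\mathbf 1^\top-I$. Drive the plant by an auxiliary chain on $\{1,2\}$ with initial law $\bp$, which jumps to $j$ at rate $n\bp_j$. Since \eqref{eq:word} holds on every path, $\E\ip{\psi}{\Phi(t,0)w}=\e^{st}$. Taking Laplace transforms, a matrix element of the resolvent of the associated operator \eqref{eq:gen} equals $(z-s)^{-1}$. This resolvent is meromorphic, so $s$ is an eigenvalue for every $n>0$.

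Let $\Lambda_+$, $\Lambda_-$, $\Sigma^\pm$ and $\Theta$ be the $2\times2$ diagonal matrices of the $\lambda_j$, $\mu_j$, $\sigma_j^\pm$ and $\phi_j$. Put $N_\pm(x)=\exp(nx\Lambda_\pm^{-1}G)$. An eigenfunction $(\bu,\bv)$ satisfies
\begin{align*}
 \bu(x)&=N_+(x)\Theta\bv(0)\\
 &\quad+\int_0^xN_+(x-\xi)\Lambda_+^{-1}(\Sigma^+\bv-s\bu)\,\dd\xi,\\
 \bv(x)&=\int_x^1N_-(\xi-x)\Lambda_-^{-1}(\Sigma^-\bu-s\bv)\,\dd\xi .
\end{align*}
After $\bv(0)$ is substituted from the second equation, this says that an integral operator $\mathcal K_n$ on $L^2$ has a nonzero fixed point.

Each $\Lambda_\pm^{-1}G$ has one zero eigenvalue and one negative eigenvalue. Hence $N_\pm$ are uniformly bounded, and for $x>0$, as $n\to\infty$,
\[
 N_+(x)\to\frac{\bp\mathbf 1^\top\Lambda_+}{\lambda(p)},\qquad N_-(x)\to\frac{\bp\mathbf 1^\top\Lambda_-}{\mu(p)} .
\]
Thus $\mathcal K_n\to\mathcal K_\infty$ in Hilbert--Schmidt norm. The invertible operators form an open set, so $I-\mathcal K_\infty$ is not invertible. By the Fredholm alternative, $\mathcal K_\infty$ has a nonzero fixed point. It has the form $(\bp u,\bp v)$, where
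\[
 \lambda u'=\sigma^+v-su,\qquad -\mu v'=\sigma^-u-sv,
\]
$\lambda u(0)=\rho v(0)$ and $v(1)=0$. This proves Step~1.

\emph{Step 2: the five affine functions of $p$ are constant.}
In \eqref{eq:chi} we now have $m_2=\sigma^-\rho/(\lambda\mu)$, and $\kappa$ and $B$ are rational in $p$. By Step~1 and analytic continuation,
\begin{equation}\label{eq:ident}
 \Ch\kappa(p)+B(p)\Sh\kappa(p)=0
\end{equation}
for all complex $p$ other than poles. A nonconstant $\kappa$ would take a value $-l^2\pi^2$, with $l\ge1$ an integer, at a point where $B$ is finite. There the left side is $\pm1$. So $\kappa$ is constant. As $\Ch$ and $\Sh$ have no common zero, $B$ is constant too. Moreover,
\begin{equation}\label{eq:neq}
 \kappa\ne B^2 ,
\end{equation}
since otherwise the left side of \eqref{eq:ident} is $\e^B$.

Suppose that $\lambda$ or $\mu$ is nonconstant, and let $p_0$ be a zero of $\lambda\mu$. The polynomial identity
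\[
 \tfrac14s^2(\lambda+\mu)^2-\sigma^+\sigma^-\lambda\mu=\kappa\lambda^2\mu^2
\]
and $s\ne0$ show that $\lambda(p_0)=\mu(p_0)=0$. With $q=p-p_0$, we thus have $\lambda=\dot\lambda q$ and $\mu=\dot\mu q$, where $\dot\lambda\dot\mu>0$. Hence $h=h_0/q$ with $h_0\ne0$, and
\[
 \frac{\sigma^+\sigma^-}{\dot\lambda\dot\mu}=h_0^2s^2-\kappa q^2,\qquad
 \frac{\sigma^-\rho}{\dot\lambda\dot\mu}=h_0sq-Bq^2 .
\]
If $\sigma^-$ is constant, comparison of degrees gives $\kappa=B=0$. Otherwise $\sigma^-$ vanishes at some $q_1$, which is nonzero by the first identity. Then $B=h_0s/q_1$ and $\kappa=B^2$. Both cases contradict \eqref{eq:neq}.

So $\lambda$ and $\mu$ are constant, and hence so are $\sigma^+\sigma^-$ and $\sigma^-\rho$. By \eqref{eq:neq}, these two products are not both zero. A factor of a nonzero constant polynomial is constant, so $\sigma^-$ is a nonzero constant. Then $\sigma^+$ and $\rho$ are constant as well.
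\end{proof}

\begin{lemma}\label{lem:gap}
If the $\delta_j$ are not all equal and $\omega_2\in\mathbb R\setminus\{0\}$, then $\omega_1<\omega_2$.
\end{lemma}
\begin{proof}
Suppose that $\omega_1=\omega_2=\omega$. Then $\mathcal A$ has an eigenvalue $s\ne0$ with $\re s=\omega$. A left eigenvector $(\psi_j)\ne0$ satisfies
\begin{equation}\label{eq:left}
 \E_i\ip{\psi_{\theta(t)}}{\Phi(t,0)w}=\e^{st}\ip{\psi_i}{w}.
\end{equation}
By the Markov property,
\[
 \mathcal N_t(w)=\e^{-st}\ip{\psi_{\theta(t)}}{\Phi(t,0)w}
\]
is a martingale.

Let $H_0$ be the set of $w$ such that $\ip{\psi_j}{Ww}=0$ for all $j$ and all words $W$. It is a proper closed subspace, invariant under every $S_j(t)$. The evolution and the $\psi_j$ descend to the Hilbert space $H/H_0$; write $\tilde\Phi$ for the induced evolution. Its mean-square exponent is at most $\omega_2$, and at least $\omega$ by \eqref{eq:left}.

On $r$-tuples of self-adjoint trace-class operators on $H/H_0$, define
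\[
 (\mathcal CX)_j=\sum_i\E_i\big[\tilde\Phi(T_0,0)X_i\tilde\Phi(T_0,0)^*\mathbf 1_{\{\theta(T_0)=j\}}\big].
\]
This map is compact and preserves the cone of positive semidefinite tuples. Since $\norm{\mathcal C^n}$ is comparable to $\max_i\sup_{\norm{w}=1}\E_i\norm{\tilde\Phi(nT_0,0)w}^2$, its spectral radius is $\e^{2\omega T_0}$.

The Krein--Rutman theorem~\cite[Thm.~19.2]{Deimling} states that a compact operator with positive spectral radius, preserving a closed cone with dense span, has an eigenvector in that cone for its spectral radius. Thus $\mathcal CX=\e^{2\omega T_0}X$ for some nonzero $X\ge0$. Write $X_i=\sum_lw_{il}w_{il}^*$. Evaluating $\mathcal C^nX$ on the $\psi_j$ gives
\[
 \sum_{i,l}\E_i|\mathcal N_{nT_0}(w_{il})|^2=\sum_{i,l}|\ip{\psi_i}{w_{il}}|^2<\infty .
\]
Each term on the left is at least the corresponding term on the right, so they are equal. Each of these martingales is therefore constant. Choose a nonzero $w_{il}$ and a representative $w\notin H_0$. For each $t$ we have $\mathcal N_t(w)=\ip{\psi_i}{w}$ almost surely, given $\theta(0)=i$.

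For a mode sequence that starts at $i$ and uses transitions of positive rate, the dwell times in $[0,t]$ have a positive density on their simplex. By strong continuity, the identity holds on the closed simplex, where zero dwell times are allowed. By irreducibility, every word and every final mode arise in this way. Hence
\[
 \ip{\psi_j}{Ww}=\e^{s|W|}\ip{\psi_i}{w}\quad\text{for all }j\text{ and }W.
\]
As $w\notin H_0$, we have $\ip{\psi_i}{w}\ne0$. Rescaling $w$ gives \eqref{eq:word}, and Lemma~\ref{lem:rigid} yields a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant1}--\eqref{eq:plant4} with an irreducible, time-homogeneous chain. Suppose that the $\delta_j$ are not all equal and that $\omega_2\in\mathbb R\setminus\{0\}$. Then there are $C,c>0$ such that, for all sufficiently large $D$,
\begin{equation}\label{eq:main}
 \omega_2-C\e^{-cD}\le\gamma(D)\le\omega_2 .
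\end{equation}
In particular, if $\omega_2>0$, then $D^\star<\infty$. For every sufficiently large $D$ there are then an initial state and an initial mode from which $\E\norm{w(t)}^2$ is unbounded under every causal controller.
\end{theorem}
\begin{proof}
Take $L=T=NT_0$ with $N=\lfloor D/(2T_0)\rfloor$. On $r$-tuples of bounded operators on $H$, define
\begin{align*}
 (\cT P)_i&=\e^{-2\omega_2T_0}\E_i\big[\Phi(T_0,0)^*P_{\theta(T_0)}\Phi(T_0,0)\big],\\
 (\cT_ZP)_i&=\e^{-2\omega_2T}\E_i\big[Z_0^*P_{\theta(T)}Z_0\big].
\end{align*}
These maps are positive, so the norms of their powers are comparable to the norms of their values at $(I,\dots,I)$. By the Markov property, their spectral radii are $1$ and $\e^{-2\omega_2T}\varrho^2$, respectively. The map $\cT$ is compact.

Let $p_{ij}(T)$ be the transition probabilities, and put $M_{ij}=\E_i[\Phi(T,0)\mid\theta(T)=j]$. Expanding the conditional variance gives $\cT_Z=\cT^N-\cE_N$, where
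\[
 (\cE_NP)_i=\e^{-2\omega_2T}\sum_jp_{ij}(T)M_{ij}^*P_jM_{ij}.
\]
The operators $p_{ij}(T)M_{ij}$ are the blocks of $M(T)$, and the $p_{ij}(T)$ are bounded away from zero for $T\ge T_0$. By Lemma~\ref{lem:gap}, $\norm{\cE_N}\le Ca^N$ for some $a\in(0,1)$.

Let $d\ge1$ be the dimension of the spectral subspace of $\cT$ for the unit circle. On this subspace $\norm{\cT^N}\le CN^d$, while on the complementary one $\norm{\cT^N}\to0$. Let $\Omega$ be the union of the closed discs of radius $a^{N/(2d)}$ centered at the unimodular eigenvalues of $\cT^N$. For large $N$, Cramer's rule gives
\[
 \norm{(z-\cT^N)^{-1}}\le B_N:=CN^{d^2}a^{-N/2},\quad z\in\partial\Omega ,
\]
and $B_N\norm{\cE_N}<1/2$. Hence $\norm{(z-\cT_Z)^{-1}}\le2B_N$ on $\partial\Omega$.

If $\cT_Z$ had no spectrum in $\Omega$, the maximum principle would extend this bound to $\Omega$. A Neumann series would then make $z-\cT^N$ invertible throughout $\Omega$, which is false. Therefore
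\[
 \e^{-2\omega_2T}\varrho^2\ge1-a^{N/(2d)} ,
\]
and Lemma~\ref{lem:proj} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The hypothesis that two modes differ cannot be dropped. If all modes equal $\delta_0$, with $\phi_0\ne0$, then \eqref{eq:nominal} gives $\gamma(D)=-\infty$ for every $D$. If $\omega_2<0$, the choice $U=0$ is stabilizing for every $D$. Thus, for a plant with two different modes and $\omega_2\ne0$, mean-square exponential stabilization is possible at every delay if and only if the plant needs no control.
\end{remark}

\begin{remark}\label{rem:as}
The obstruction concerns moments. Suppose that $\delta_0$ is one of the modes. Under \eqref{eq:nominal}, a sojourn of length $D+1/\lambda_0+1/\mu_0$ in that mode brings the state and the stored input to zero~\cite[Prop.~2]{source}, and they remain there. Such a sojourn occurs almost surely. So, when $\gamma(D)>0$, almost every trajectory vanishes in finite time, although the second moment is unbounded for some initial condition. Decaying sample paths are therefore no certificate of mean-square stability. See~\cite{CM} for almost sure stabilization under random switching in finite dimensions.
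\end{remark}

\section{Sharp trade-off between delay and mismatch}\label{sec:small}
In this section $\delta_0$ is fixed, $\phi_0\ne0$, and the growth bound $\omega_0$ of $S_0$ is positive. By Proposition~\ref{prop:spec}, $\omega_0$ is a simple eigenvalue and all other eigenvalues have smaller real part. Let $f$ and $\psi$ be real right and left eigenfunctions with $\ip{\psi}{f}=1$. Both are smooth, and
\begin{equation}\label{eq:dominant}
 \e^{-\omega_0t}S_0(t)\to\ip{\psi}{\cdot}f\quad\text{in operator norm}.
\end{equation}
In particular, $\norm{S_0(t)}\le C\e^{\omega_0t}$.

We first estimate what \eqref{eq:nominal} achieves. The proof is a small-gain argument for the prediction error, in the spirit of~\cite{KK}. Its purpose is to obtain the exact dependence on $D$.

\begin{lemma}\label{lem:upper}
For each compact $\Gamma\subset(-\infty,\omega_0)$ there is $c>0$ with the following property. Let $D>0$, $g\in\Gamma$ and $\Delta\le c\,\e^{-(\omega_0-g)D}$. Then, under \eqref{eq:nominal}, on every switching path and for every initial input history,
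\[
 \norm{w(t)}+\norm{U}_{L^2(t-D,t)}\le C_D\e^{gt}I_0 ,
\]
where $I_0=\norm{w^0}+\norm{U}_{L^2(-D,0)}$.
\end{lemma}
\begin{proof}
Fix a horizon $T>D$. Put $\wn{z}=\norm{\e^{-gt}z}_{L^2(0,T)}$ and $X=\sup_x\wn{w(x,\cdot)}$, which is finite by Proposition~\ref{prop:est}(a). Note that $\wn{y}\le X$. Constants denoted by $C$ do not depend on $D$, $T$, $g$ or the path.

\emph{Step 1: the target system.}
Let
\[
 \beta(x,t)=v(x,t)-\int_0^xK(x,\xi)^\top w(\xi,t)\,\dd\xi .
\]
As in~\cite{source}, $\partial_t\beta-\mu_\theta\partial_x\beta=\mathcal G$, where
\begin{align*}
 \mathcal G={}&\big(\sigma_\theta^-+(\lambda_\theta+\mu_\theta)K_1(x,x)\big)u-b_\theta(K(x,\cdot))v(0,t)\\
 &+\int_0^x(\mu_\theta\partial_xK-\cL_\theta K)^\top w\,\dd\xi .
\end{align*}
By \eqref{eq:kernel}, $\wn{\mathcal G(x,\cdot)}\le C\Delta X$. Characteristics cross $[0,1]$ in bounded time, and the map between their crossing times at two positions is uniformly bi-Lipschitz. Integrating along them and using Minkowski's inequality,
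\begin{align*}
 \wn{\beta(x,\cdot)}&\le C\big(\norm{w^0}+\wn{\beta(1,\cdot)}+\Delta X\big),\\
 \wn{u(x,\cdot)}&\le C\Big(\norm{w^0}+\wn{\beta(0,\cdot)}+\int_0^x\wn{v(\xi,\cdot)}\,\dd\xi\Big).
\end{align*}
Also $\wn{v(x,\cdot)}\le\wn{\beta(x,\cdot)}+C\int_0^x\wn{w(\xi,\cdot)}\,\dd\xi$. Gronwall's inequality in $x$ gives
\begin{equation}\label{eq:iss}
 X\le C\big(\norm{w^0}+\wn{\beta(1,\cdot)}+\Delta X\big).
\end{equation}

\emph{Step 2: the prediction error.}
For $t\ge D$, \eqref{eq:nominal} gives $\beta(1,t)=-\ip{k}{w(t)-\hat w(t)}$. Take $\zeta\in\dom A_0^\dagger$ and put $q(\tau)=S_0^\dagger(\tau)\zeta$. Apply \eqref{eq:green} on $[t-D,t]$ to the true and the predicted solutions, and subtract:
\begin{multline}\label{eq:pred}
 \ip{\zeta}{w(t)-\hat w(t)}=\int_0^D\Big[\ip{(\cL_\theta-\cL_0)q(\tau)}{w}\\
 +b_\theta(q(\tau))v(0,\cdot)+(\mu_\theta-\mu_0)q_2(1,\tau)y\Big]\dd\tau .
\end{multline}
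Here $\theta$, $w$, $v$ and $y$ are evaluated at time $t-\tau$.

We have $\norm{S_0(\tau)}_{L^\infty\to L^\infty}\le C\e^{\omega_0\tau}$. This follows from the characteristic formulas for $\tau\le T_0$, and from Proposition~\ref{prop:est}(b) and \eqref{eq:dominant} for $\tau\ge T_0$. By duality, $S_0^\dagger(\tau)$ obeys the same bound in $L^1$. Since $\cL_0q(\tau)=S_0^\dagger(\tau)\cL_0\zeta$,
\[
 \norm{q(\tau)}_{W^{1,1}}\le C\e^{\omega_0\tau}\norm{\zeta}_{W^{1,1}} .
\]
By Minkowski's inequality and $b_0(q(\tau))=0$, the weighted norm of \eqref{eq:pred} over $(D,T)$ is at most
\[
 C\Delta X\norm{\zeta}_{W^{1,1}}\int_0^D\e^{(\omega_0-g)\tau}\dd\tau .
\]
Cutting $k$ off near the endpoints gives elements of $\dom A_0^\dagger$ that converge to $k$ in $L^2$ and are bounded in $W^{1,1}$. By Fatou's lemma, the estimate passes to $k$. On $(0,D)$ we use Proposition~\ref{prop:est}(a). Altogether,
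\[
 \wn{\beta(1,\cdot)}\le C_DI_0+C\Delta\e^{(\omega_0-g)D}X .
\]

For small $c$, \eqref{eq:iss} now gives $X\le C_DI_0$ for every $T$. This bounds $\norm{U}_{L^2(t-D,t)}=\norm{y}_{L^2(t,t+D)}$. To bound $\norm{w(t)}$ for $t\ge1$, apply Proposition~\ref{prop:est}(a) on $[t',t]$ and average over $t'\in(t-1,t)$. For $t<1$, apply it directly.
\end{proof}

For the converse, fix the chain and vectors $d_j\in\mathbb R^5$, and let
\begin{equation}\label{eq:family}
 \delta_j=\delta_0+\eps d_j,\qquad\eps>0 .
\end{equation}
The simple zero $\omega_0$ of $\chi$ continues to an eigenvalue $\omega_0+\eps a_j+O(\eps^2)$ of $A_j$. The numbers $a_j$ are obtained by differentiating \eqref{eq:chi}. We assume that
\begin{equation}\label{eq:split}
 a_1,\dots,a_r\ \text{are not all equal}.
\end{equation}

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:split} and fix $\nu>1$. There is $C$ such that, for all small $\eps$ and all $D$ with
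\begin{equation}\label{eq:range}
 \nu^{-1}\log(1/\eps)\le D\le\nu\log(1/\eps),
\end{equation}
we have $\gamma(D)\ge\omega_0-(\log(1/\eps)+C)/D$.
\end{lemma}
\begin{proof}
All estimates below are uniform in the path and in $D$ satisfying \eqref{eq:range}, and $o(1)$ refers to $\eps\to0$. Let $P$ be the finite-rank spectral projection of $A_0$ for $\{\re s\ge-\nu\}$, and let $Q=I-P$. Fix $L\ge T_0$ so large that $S=S_0(L)$ satisfies $\norm{SQw}\le\frac12\e^{-\nu L}\norm{Qw}$. The range of $P^\dagger$ lies in $\dom A_0^\dagger$. By Proposition~\ref{prop:est}(c),(d), the evolution $\Phi$ over any interval of length $L$ satisfies
\begin{equation}\label{eq:block}
 \norm{\Phi-S}\le C\eps^{1/4},\qquad\norm{P(\Phi-S)}\le C\eps .
\end{equation}
Hence $\Phi^\circ=\Phi^\circ(L,0)$ satisfies $\norm{\Phi^\circ}\le C\eps^{1/4}$ and $\norm{P\Phi^\circ}\le C\eps$. Put
\[
 N=\lfloor D/L\rfloor-2,\quad T=(N+1)L,\quad R=\eps\,\e^{\omega_0NL}.
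\]
Then $T+L\le D$, and $N$ is of order $\log(1/\eps)$.

\emph{Step 1: $Z_0$ is close to an operator of rank one.}
Let $\norm{w}=1$ and $w_0=\Phi^\circ w$. For $1\le l\le N$, let $w_l=\Phi_lw_{l-1}$ with $\Phi_l=\Phi((l+1)L,lL)$. Then $Z_0w=w_N$, and
\[
 w_l=S^lw_0+\sum_{n=1}^lS^{l-n}(\Phi_n-S)w_{n-1}.
\]
Since $N\eps^{1/4}\to0$, the discrete Gronwall inequality gives $\norm{w_l}\le C\eps^{1/4}\e^{\omega_0lL}$. Applying $P$ and using \eqref{eq:block},
\begin{equation}\label{eq:Ppart}
 \norm{Pw_l-S^lPw_0}\le CN\eps^{5/4}\e^{\omega_0lL}.
\end{equation}
In particular, $\norm{Pw_l}\le C\eps\,\e^{\omega_0lL}$. For small $\eps$, the recursion and \eqref{eq:block} then give
\[
 \norm{Qw_l}\le\e^{-\nu L}\norm{Qw_{l-1}}+C\eps^{5/4}\e^{\omega_0lL}.
\]
Thus $\norm{Qw_N}\le C\eps^{1/4}(\e^{-\nu NL}+R)$. By \eqref{eq:range}, $\e^{-\nu NL}\le C\eps\le CR$. Combining this with \eqref{eq:Ppart} and \eqref{eq:dominant},
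\begin{equation}\label{eq:rankone}
 \norm{R^{-1}Z_0-\ell(\cdot)f}=o(1),
\end{equation}
where $\ell(w)=\eps^{-1}\ip{\psi}{\Phi^\circ w}$ satisfies $|\ell(w)|\le C\norm{w}$.

\emph{Step 2: $\ell(f)$ is nondegenerate.}
Pair $\psi$ with the eigenfunction $f+O(\eps)$ of $A_j$. This gives
\[
 \ip{(\cL_j-\cL_0)\psi}{f}+b_j(\psi)f_2(0)=\eps a_j+O(\eps^2).
\]
The function $\e^{\omega_0t}f$ solves the switched plant on $[0,L]$ up to sources of size $O(\eps)$. So it differs from $\Phi(t,0)f$ by $O(\eps)$ in both norms of Proposition~\ref{prop:est}(a). Applying \eqref{eq:green} to $\e^{\omega_0(L-t)}\psi$,
\[
 \ip{\psi}{(\Phi(L,0)-S)f}=\eps\,\e^{\omega_0L}Y+O(\eps^2),
\]
where $Y=\int_0^La_{\theta(t)}\,\dd t$. Therefore
\[
 \ell(f)=\e^{\omega_0L}\big(Y-\E[Y\mid\theta(0),\theta(L)]\big)+O(\eps).
\]
Given any endpoints, the chain can spend almost all of $[0,L]$ in any prescribed mode, with positive probability. By \eqref{eq:split}, $Y$ has positive conditional variance. So there is $c_0>0$ with $\E_i\,\ell(f)^2\ge9c_0^2$ for all $i$ and all small $\eps$.

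\emph{Step 3: iteration.}
Fix the initial mode and let $x_n=R^{-n}Z_{n-1}\cdots Z_0f$. Let $\alpha_n$ and $\beta_n$ be the root-mean-square norms of $\ip{\psi}{x_n}$ and $x_n-\ip{\psi}{x_n}f$. Then $\alpha_0=1$ and $\beta_0=0$. Condition on the path up to time $nT$ and use \eqref{eq:rankone} and Step~2. For some $\eta=o(1)$,
\[
 \alpha_{n+1}\ge(3c_0-\eta)\alpha_n-C\beta_n,\qquad\beta_{n+1}\le\eta(\alpha_n+\beta_n).
\]
For small $\eps$, induction gives $\beta_n\le\sqrt\eta\,\alpha_n$ and $\alpha_{n+1}\ge2c_0\alpha_n$. Hence $\varrho\ge2c_0R$, and Lemma~\ref{lem:proj} yields
\[
 \gamma(D)\ge\omega_0-\frac{\log(1/\eps)+C}{T}.
\]
Since $D-2L\le T\le D$ and $\log(1/\eps)\le\nu D$, replacing $T$ by $D$ only changes $C$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\phi_0\ne0$ and $\omega_0>0$. Fix an irreducible, time-homogeneous chain and a family \eqref{eq:family} satisfying \eqref{eq:split}.
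\begin{enumerate}
\item[(i)] For each $\nu>1$ there is $C$ such that, for all small $\eps$ and all $D$ satisfying \eqref{eq:range},
\[
 \Big|\gamma(D)-\omega_0+\frac{\log(1/\eps)}{D}\Big|\le\frac CD .
\]
The controller \eqref{eq:nominal} achieves the exponent $\omega_0-(\log(1/\eps)-C)/D$ on every path.
\item[(ii)] There are $c_1,c_2>0$ such that the following hold for all small $\eps$ and all $D>0$. If $\eps\,\e^{\omega_0D}\le c_1$, then \eqref{eq:nominal} is exponentially stabilizing on every path. If $\eps\,\e^{\omega_0D}\ge c_2$, then $\gamma(D)>0$, so no causal controller is mean-square stabilizing.
\end{enumerate}
Consequently, as $\eps\to0$,
\[
 D^\star=\frac1{\omega_0}\log\frac1\eps+O(1).
\]
\end{theorem}
\begin{proof}
(i) The lower bound is Lemma~\ref{lem:lower}. For the upper bound, let $\Gamma=[\omega_0-\nu,\omega_0-1/(2\nu)]$ and $g=\omega_0-(\log(1/\eps)-C_1)/D$, where $C_1>0$. Then $g\in\Gamma$ for small $\eps$, and
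\[
 \Delta\e^{(\omega_0-g)D}=\e^{-C_1}\max_j|d_j|_1 .
\]
Lemma~\ref{lem:upper} applies once $C_1$ is large.

(ii) For the first claim, apply Lemma~\ref{lem:upper} with $\Gamma=[-1,0]$ and $g=-\min\{1,1/D\}$. For the second, choose $\nu>\max\{\omega_0,1/\omega_0\}$ and take $C$ from Lemma~\ref{lem:lower}. For small $\eps$, the delay $D_1=(\log(1/\eps)+C+1)/\omega_0$ satisfies \eqref{eq:range}, so $\gamma(D_1)\ge1/D_1>0$. Since $\gamma$ is nondecreasing, we may take $c_2=\e^{C+1}$.
\end{proof}

\begin{remark}
The stability condition in~\cite{source} depends on $D$ through kernel bounds and norm-equivalence constants. Theorem~\ref{thm:sharp} identifies the true dependence. It also shows that, in this regime, measuring the mode and using nonlinear feedback can lengthen the admissible delay only by an amount that stays bounded as $\eps\to0$. The constants in the converse depend on the chain and on the $d_j$.
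\end{remark}

\section{Example}\label{sec:example}
Take $\delta_j=(1+\eps d_j)(1,1,1,1,1)$, now with scalars $(d_1,d_2,d_3)=(-1,0,1)$, and any constant irreducible rates. For $\eps=0.15$, these are the modes simulated in~\cite{source}, where the rates vary in time.

Let $\lambda=\mu=\sigma^\pm=1$ and $\cot1<\phi<2$. Then \eqref{eq:chi} has no zero $s\ge1$, and on $(0,1)$ it reduces to
\[
 s+\sqrt{1-s^2}\,\cot\sqrt{1-s^2}=\phi .
\]
The left side has positive derivative and increases from $\cot1\approx0.642$ to $2$. So there is one root $s(\phi)$, with $s'(\phi)>0$, and $\omega_0=s(1)\approx0.319$.

Mode $j$ has growth rate $(1+\eps d_j)s(1+\eps d_j)$. Hence $a_j=d_j(\omega_0+s'(1))$, and \eqref{eq:split} holds. Theorem~\ref{thm:sharp} gives $D^\star=\omega_0^{-1}\log(1/\eps)+O(1)$, with $\omega_0^{-1}\approx3.13$.

Theorem~\ref{thm:main} applies at $\eps=0.15$ itself. In the time variable $\int_0^t(1+\eps d_{\theta(\tau)})\,\dd\tau\ge0.85\,t$, the plant has unit speeds and couplings, and its reflection coefficient is at least $0.85$. The characteristic formulas preserve order, so nonnegative solutions dominate those of the plant with $\phi=0.85$. Hence $\omega_2\ge0.85\,s(0.85)>0$, and the critical delay is finite for every choice of constant irreducible rates.

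\section{Conclusion}\label{sec:conclusion}
For the $2\times2$ plant \eqref{eq:plant1}--\eqref{eq:plant4} driven by an irreducible, time-homogeneous chain, two different modes and a positive open-loop mean-square exponent force a finite critical delay for all causal controllers. For small jumps that split the nominal growth rate at first order, this delay was determined up to a bounded term, and nominal backstepping attains it to that accuracy. We have not settled the borderline case $\omega_2=0$, the order of $D^\star$ when \eqref{eq:split} fails, or the value of the bounded term. The lower bounds also remain open for time-varying transition rates and for plants with a reflection at the controlled boundary.

\begin{thebibliography}{99}
\bibitem{source} Y. Zhang, Y. Cao, H. Yu, and L. Liu, ``Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay,'' arXiv:2607.02081, 2026.
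\bibitem{VKC} R. Vazquez, M. Krstic, and J.-M. Coron, ``Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system,'' in \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin, ``Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{KS} M. Krstic and A. Smyshlyaev, ``Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays,'' \emph{Syst. Control Lett.}, vol. 57, 2008.
\bibitem{ZQ} J. Zhang and J. Qi, ``Robust stabilization of $2\times2$ first-order hyperbolic PDEs with uncertain input delay,'' \emph{Automatica}, vol. 157, 2023.
\bibitem{APK} J. Auriol, M. Pereira, and B. Kulcsar, ``Mean-square exponential stabilization of coupled hyperbolic systems with random parameters,'' in \emph{Proc. IFAC World Congress}, 2023.
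\bibitem{ZAY} Y. Zhang, J. Auriol, and H. Yu, ``Robust boundary stabilization of stochastic hyperbolic PDEs,'' arXiv:2312.16636.
\bibitem{KB} A. Katsanikakis and N. Bekiaris-Liberis, ``Stabilization of linear switched systems with long constant input delay via average or averaging predictor feedbacks,'' arXiv:2506.03908.
\bibitem{AKG} M. Athans, R. Ku, and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{GFS} E. Gershon, E. Fridman, and U. Shaked, ``Predictor-based control of systems with state multiplicative noise,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{ZLXF} H. Zhang, L. Li, J. Xu, and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
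\bibitem{XZ} J. Xu and H. Zhang, ``Exponential stabilization for It\^o stochastic systems with multiple input delays,'' arXiv:1807.07223.
\bibitem{HLZ} C. Han, H. Li, and H. Zhang, ``Optimal stabilization control for discrete-time Markov jump linear system with control input delay,'' arXiv:1902.06235.
\bibitem{LLS} J. Li, J. Lu, and W. Su, ``Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback,'' arXiv:2402.04074.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{CFT} O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Springer, 2013.
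\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{CM} F. Colonius and G. Mazanti, ``Decay rates for stabilization of linear continuous-time systems with random switching,'' arXiv:1511.06461.
\bibitem{KK} I. Karafyllis and M. Krstic, ``Delay-robustness of linear predictor feedback without restriction on delay rate,'' arXiv:1207.4552.
\end{thebibliography}
\end{document}
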